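# Tradeoffs between Randomness and Space for the Frequency Moments of Streams with Deletions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to polylogarithmic factors, the space needed to approximate the $k$-th frequency moment with a given number of random bits. The exponent $k>2$ and the accuracy are constants, and algorithms may be non-uniform. Streams have deletions, may produce negative frequencies, and have length bounded by a sufficiently large polynomial in the universe size $m$. With $\log R$ random bits, the 1-pass space is
$$\tilde\Theta\left(m^{1-2/k}+\min\{m/R^{1/(k-1)},\ m^{2-2/k}/R\}\right),$$
while the 2-pass space is $\tilde\Theta(m^{1-2/k}+m/R)$. Thus the $\tilde O(m^{1-2/k})$ bound of Indyk and Woodruff requires $(1-o(1))\log m$ random bits in one pass, but only $(2/k)\log m$ in two. If a constant number $t$ of sites each summarize such a stream in one pass and share no random bits, the space per site is $\tilde\Theta(m^{1-2/(tk)})$.

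**Keywords:** streaming algorithms, frequency moments, randomness, lower bounds

## 1. INTRODUCTION

A streaming algorithm reads updates to a vector $f\in\mathbb Z^m$ and keeps a summary much smaller than $f$. A basic statistic is the *frequency moment*
$$F_k=\sum_{i\in[m]}|f_i|^k .$$
For $k>2$, Alon, Matias and Szegedy [1] approximated $F_k$ over insertions in space $\tilde O(m^{1-1/k})$, and showed that deterministic algorithms need linear space. A lower bound of $\tilde\Omega(m^{1-2/k})$ followed [5, 9]. Indyk and Woodruff [17] matched it, even with deletions. They start from a 2-pass algorithm, dispense with the second pass, and then shorten the random seed, losing only polylogarithmic factors in space. Later work sharpened those factors [3, 14] and revisited the derandomization [6, 19].

We ask how far the seed can be shortened. Suppose an algorithm tosses $\log R$ coins in all, so that it has $R$ possible *seeds*. Running all seeds in parallel gives a deterministic algorithm, so the space is $\Omega(m/R)$. This is the standard tradeoff between randomness and communication [7]. In the other direction, Newman's sampling argument [22] shows that $\tilde O(m)$ seeds suffice for optimal space. To our knowledge, nothing better than $\tilde\Omega(m^{1-2/k}+m/R)$ was known in between.

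We find the whole tradeoff. We also treat the case where $f$ is the sum of $t$ streams, read at separate sites with independent coins.

| Model (with deletions) | Space, up to polylogarithmic factors | Theorems |
|---|---|---|
| 1 pass, $R\le m^{1-1/k}$ | $m/R^{1/(k-1)}$ | 4, 17 |
| 1 pass, $m^{1-1/k}\le R\le m$ | $m^{2-2/k}/R$ | 4, 17 |
| 2 passes, or any larger constant | $m^{1-2/k}+m/R$ | 15 |
| 1 pass, $t$ sites, no shared coins | $m^{1-2/(tk)}$ | 11, 18 |

The 1-pass lower bound is polynomially larger than the previous one whenever $R=m^\rho$ with $0<\rho<1$. It shows that removing the second pass has a price in randomness. For example, with $\frac23\log m$ random bits, $F_3$ takes space $\tilde\Theta(m^{1/3})$ in two passes and $\tilde\Theta(m^{2/3})$ in one.

For $t=2$, the last row concerns the $L_k$ difference of two streams. The earlier lower bounds there were $\tilde\Omega(m^{1-2/k})$ and the $\Omega(\sqrt m)$ bound for equality [4, 23]. The true bound is $\tilde\Theta(m^{1-1/k})$, which is the exponent of [1].

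The lower bounds hold for arbitrary streaming algorithms, but they rely on deletions. The first row is false for insertion-only streams (Section 4.3). We do not know whether the last row holds when each site may hold its entire vector. Our algorithms use hash functions whose existence is proved by the probabilistic method.

**Our techniques:** Consider one table of CountSketch [10] with $w$ items per bucket. Spreading a unit spike over its bucket, with suitable signs, leaves the counters unchanged but lowers $F_k$ to $w^{1-k}$. We call the spread vector a *decoy*. If there are few seeds, one vector of small norm can contain decoys for all of them. Each seed then sees a random number of apparent spikes, and one real spike goes unnoticed. Disjoint decoys give the first row of the table. Overlapping decoys add up like Gaussian noise and give the second. A second pass defeats the construction by checking candidates exactly.

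To construct decoys for any linear sketch, we reweight it so that no coordinate is measured too well, following Cohen et al. [11]. To reach general algorithms, we show that they behave like linear sketches on suitable streams. Such reductions go back to Ganguly [13] and to Li, Nguyen and Woodruff [20]. Jiang, Liu and Yu [18] obtained one for streams of polynomial length, with a logarithmic saving in the number of rows for smooth problems. Our hard input depends on the sketches of all seeds, so these sketches must be fixed before the input is chosen. We give a direct proof with this property, using Lindeberg's replacement method and the log-determinant potential of online learning [8].

The algorithms follow the subsampling scheme of [17]. We replace its random substreams by the classes of an extractor [25], and its heavy-hitter routine by versions that need few seeds.

## 2. NOTATION AND PRELIMINARIES

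A stream consists of updates $(i,\pm1)$, and its frequency vector $f$ may have negative entries. Streams have length at most $n=m^C$, for a constant $C\ge18$. We fix $k>2$ and $0<\epsilon\le1/2$, and let $m$ grow. Implied constants may depend on $k,\epsilon,C$ and $t$, and a tilde hides powers of $\log m$. Logarithms written $\log$ are binary. We put
$$L=\lceil6\log m\rceil,\qquad \beta=(\log m)^{-3},\qquad D=\lceil8\beta^{-2}\ln m\rceil .$$

An *$S$-bit algorithm with $R$ seeds* is a list of $R$ deterministic algorithms. Each has at most $2^S$ states and arbitrary transition and output rules. The algorithm is *correct* if, on every stream, at least $2/3$ of the seeds give an output in $(1\pm\epsilon)F_k$.

In the *$t$-site model*, $t\ge1$ is a constant and $f$ is the sum of the frequency vectors of $t$ streams. Each site runs its own 1-pass $S$-bit algorithm on its own stream. The sites' seeds are independent and may have any length. A referee sees all final states and all seeds, and must output $(1\pm\epsilon)F_k$ with probability $2/3$. Both models cover coins tossed during the stream, at the cost of an $O(\log m)$-bit counter.

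We use three standard facts.

- The total variation distance between $N(0,\Sigma)$ and $N(v,\Sigma)$ is at most $(v^T\Sigma^{-1}v)^{1/2}$.
- If $X$ is a sum of independent indicators and $a\ge6\mathbf E X$, then $\Pr[X\ge a]\le2^{-a}$.
- (Rosenthal [24].) Independent variables $\xi_a$ with mean zero satisfy
$$\mathbf E\Big|\sum\xi_a\Big|^k=O\Big(\big(\sum\mathbf E\xi_a^2\big)^{k/2}+\sum\mathbf E|\xi_a|^k\Big).$$

The first lemma is the reweighting step.

**LEMMA 1.** *Let $P$ be a random orthogonal projection of $\mathbb R^m$ of rank at most $s$. Let $\mathcal U$ be a set of unit vectors, and let $\lambda,\tau>0$. There is a fixed product $B$ of at most $2s\ln(1+1/\lambda)/\tau$ factors $I-(1-2^{-1/2})uu^T$, with $u\in\mathcal U$, such that*
$$K=W^T(\lambda I+WW^T)^{-1}W,\qquad W=PB,$$
*satisfies $u^T\mathbf E[K]u\le\tau$ for all $u\in\mathcal U$. Moreover, $\|B\|\le1$, $0\preceq K\preceq I$, and $\|PB(I-K)\|\le\sqrt\lambda$.*

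PROOF. Start with $B=I$. While some $u\in\mathcal U$ violates the condition, multiply $B$ on the right by the factor for $u$. This subtracts $\frac12(Wu)(Wu)^T$ from $WW^T$, and so multiplies $\det(I+WW^T/\lambda)$ by $1-\frac12u^TKu$. The potential $\mathbf E\ln\det(I+WW^T/\lambda)$ therefore drops by at least $\tau/2$. It starts at no more than $s\ln(1+1/\lambda)$ and remains nonnegative, which bounds the number of steps.

Each factor is a contraction. A singular value $y$ of $W$ gives the eigenvalue $y^2/(\lambda+y^2)$ of $K$, and the singular value $\lambda y/(\lambda+y^2)\le\sqrt\lambda$ of $W(I-K)$. □

The second lemma is the usual existence proof for strong extractors [25].

**LEMMA 2.** *For $N\le m'\le m$ there are maps $h_1,\dots,h_D:[m']\to[N]$ with the following properties. Call the $DN$ sets $h_d^{-1}(a)$* classes, *and let $U$ be a uniformly random class.*

1. *Every class has size at most $Lm'/N$.*
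2. *If $|Y|\ge8N/\beta^2$, then $\mathbf E\big|N|Y\cap U|-|Y|\big|\le\beta|Y|$.*
3. *If $\phi\in[0,\theta]^{m'}$, then $\mathbf E\big|N\sum_{i\in U}\phi_i-\sum_i\phi_i\big|\le\beta\sum_i\phi_i+16N\theta/\beta^2$.*

PROOF. Choose the maps at random. Property 1 holds with probability $1-o(1)$ by the Chernoff bound.

If property 2 fails for a set $Y$ of size $j$, there is a set $E\subseteq[D]\times[N]$ such that the fraction of pairs $(d,i)\in[D]\times Y$ with $(d,h_d(i))\in E$ exceeds $|E|/(DN)+\beta/2$. For fixed $Y$ and $E$, Hoeffding's inequality bounds the probability by $e^{-Dj\beta^2/2}$. There are at most $m^j2^{DN}\le e^{Dj\beta^2/4}$ choices of $(Y,E)$. The total failure probability is at most $\sum_{j\ge1}m^{-2j}=o(1)$.

For property 3, integrate over the sets $Y=\{i:\phi_i>y\}$ for $0\le y\le\theta$. Use property 2 for large sets, and the trivial bound $2|Y|$ for small ones. □

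## 3. THE LOWER BOUNDS

### 3.1 An Idealized Setting

Fix a 1-pass $S$-bit algorithm with seed $r$, and put
$$\sigma=m^4,\qquad\mu=m^6,\qquad\lambda=m^{-6}.$$
For now we suppose that every seed acts like a linear sketch, in the following sense. Section 3.3 proves that this is always so.

**ASSUMPTION 3.** *There are random streams $\mathcal S(x)$, $x\in\mathbb R^m$, independent of the seed, orthogonal projections $P_r$ of rank at most $s=O(1+S/\log m)$, and numbers $\delta_r\ge0$ with $\mathbf E_r\delta_r=o(1)$, such that:*

1. *If $\|x\|_\infty\le m^{10}$, then with probability $1-o(1)$ the stream $\mathcal S(x)$ has length at most $n$ and its frequency vector satisfies $\|f-x\|_k=o(\mu)$.*
2. *If $\|x-x'\|_2\le2\mu$, then the final states of seed $r$ on $\mathcal S(x)$ and $\mathcal S(x')$ have total variation distance at most $\|P_r(x-x')\|_2/\sigma+\delta_r$.*

With these parameters, the number of factors in Lemma 1 is at most $C_0(S+\log m)/\tau$ for an absolute constant $C_0$. Put
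$$\tau=100C_0(S+\log m)/m .$$
For each $r$, apply Lemma 1 to the fixed projection $P_r$, with $\mathcal U$ the standard basis. This gives $K_r$ and a diagonal matrix $B_r$. The set $J_r=\{i:B_re_i=e_i\}$ has at least $0.99m$ elements. Define the decoys
$$z_{r,i}=B_rK_re_i\quad(i\in J_r),\qquad z_{r,i}=0\quad(i\notin J_r).$$

**Hard input:**

1. For each seed $r$, choose $\nu_r\in[100]$ uniformly.
2. For each $r$ and each $a\le\nu_r$, choose a uniform sign $\xi_{r,a}$ and a uniform index $i_{r,a}\in[m]$. Set $Z=\sum_{r,a}\xi_{r,a}z_{r,i_{r,a}}$.
3. Choose one more uniform sign $\xi$ and index $i$.
4. The NO input is $\mathcal S(\mu Z)$. The YES input is $\mathcal S(\mu(Z+\xi e_i))$.

All choices are independent.

### 3.2 Analysis

**THEOREM 4.** *Every correct 1-pass algorithm with $R$ seeds uses space*
$$\Omega\left(m^{1-2/k}+\min\{m/R^{1/(k-1)},\ m^{2-2/k}/R\}\right).$$

We first record the properties of the decoys.

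**CLAIM 5.** *For $i\in J_r$ we have $\|z_{r,i}\|_2\le1$ and $\|P_r(e_i-z_{r,i})\|_2\le\sqrt\lambda$. For every coordinate $j$, we have $|z_{r,i}(j)|\le\tau$ and $\sum_iz_{r,i}(j)^2\le\tau$.*

PROOF. For $i\in J_r$ we have $e_i-z_{r,i}=B_r(I-K_r)e_i$, so the first two bounds follow from Lemma 1.

Since $B_r$ is a diagonal contraction, $|z_{r,i}(j)|\le|K_r(j,i)|$. The matrix $K_r$ is positive semidefinite with diagonal entries at most $\tau$, so all its entries have absolute value at most $\tau$. Finally, $K_r^2\preceq K_r$ gives $\sum_iK_r(j,i)^2\le\tau$. □

**LEMMA 6.** *The final states of seed $r$ on the YES and NO inputs have total variation distance at most $0.02+1/m+\delta_r$.*

PROOF. In the YES input, replace $e_i$ by $z_{r,i}$. We have $i\notin J_r$ with probability at most $0.01$. Otherwise, Claim 5 and Assumption 3 show that the distribution of the final state changes by at most $\mu\sqrt\lambda/\sigma+\delta_r=1/m+\delta_r$.

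The vector $Z+\xi z_{r,i}$ is distributed as $Z$ with $\nu_r$ replaced by $\nu_r+1$. These two counts have total variation distance $0.01$. □

**LEMMA 7.** $\mathbf E\|Z\|_k^k=O\big((R\tau/m^{1-2/k})^{k/2}+R\tau^{k-1}\big)$.

PROOF. Condition on the $\nu_r$. Each coordinate of $Z$ is a sum of at most $100R$ independent symmetric terms. By Claim 5, each term has second moment at most $\tau/m$ and $k$-th absolute moment at most $\tau^{k-1}/m$. Apply Rosenthal's inequality and sum over the $m$ coordinates. □

PROOF OF THEOREM 4. Suppose that
$$\tau\le c_0\min\{R^{-1/(k-1)},\ m^{1-2/k}/R\}$$
for a small enough constant $c_0$. By Lemma 7 and Markov's inequality, $\|Z\|_k\le1/5$ with probability $0.99$. Hence, with probability $0.99-o(1)$, the NO input has $\|f\|_k\le\mu/4$ and the YES input has $\|f\|_k\ge3\mu/4$, and both have length at most $n$.

These values of $F_k$ differ by a factor greater than $9$. Comparing the output of a correct algorithm with a threshold therefore accepts YES with probability at least $0.65$, and NO with probability at most $0.35$. This contradicts Lemma 6, averaged over $r$.

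It follows that $S+\log m$ is at least a constant times the minimum in the theorem. The bound $S=\Omega(m^{1-2/k})$ is known [9], and is also the case $t=1$ of Theorem 11. It absorbs the term $\log m$. □

### 3.3 Removing the Assumption

**LEMMA 8.** *Assumption 3 holds for every 1-pass $S$-bit algorithm and every distribution of its seed.*

For an integer vector, fix an order in which to present it as unit updates, and call the result a *block*. Let $Q=m^2$ and $T=m^{14}$. Let $X_1,\dots,X_T$ be independent and uniform on $\{0,\dots,Q-1\}^m$, and let $g\sim N(0,I)$. Consider the stream with blocks
$$X_1,\ \dots,\ X_T,\qquad\lfloor x+\sigma g\rfloor-\sum_{a\le T}X_a .$$
We will obtain $\mathcal S(x)$ by fixing an initial segment of the $X_a$.

The frequency vector is $f=\lfloor x+\sigma g\rfloor$, and the length is at most $2m^{17}+\|f\|_1$. When $\|g\|_\infty\le m$, we have $\|f-x\|_k\le2m^{11/2}$. This proves part 1 of the assumption, whichever segment is fixed.

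Fix a seed, and let $\Pi$ be its sequence of states after the first $T$ blocks. Given $\Pi$, the $X_a$ are independent, and $X_a$ is uniform on the set $A_a$ of vectors that cause the $a$-th transition. Let $C_a$ be the covariance matrix of this distribution. Let $V_a$ be the span of its eigenvectors with eigenvalue less than $1$. Note that $V_a$ is determined by $X_1,\dots,X_a$.

**CLAIM 9.** *Let $s=\lceil2(S+1)/\log m\rceil+2$. Then $\Pr[\dim V_a>s]\le1/m$.*

PROOF. Put $d=\dim V_a$. In a basis matrix of $V_a$, choose a $d\times d$ minor of largest absolute value. By Cramer's rule, $V_a$ has a basis $v_1,\dots,v_d$ with entries in $[-1,1]$ that forms an identity matrix on the chosen $d$ coordinates.

Each $\langle v_j,X_a\rangle$ has conditional variance at most $m$. By Chebyshev's inequality, for at least half of the points of $A_a$, all $d$ of these forms lie within $2m$ of their means. Once the other $m-d$ coordinates are fixed, this leaves at most $4m+1$ values for each chosen coordinate. Hence
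$$|A_a|/Q^m\le2\big((4m+1)/Q\big)^d\le2m^{-d/2}.$$
Given the earlier blocks, there are at most $2^S$ possible sets $A_a$, and each occurs with probability $|A_a|/Q^m$. So $\Pr[d>s]\le2^{S+1}m^{-s/2}\le1/m$. □

Define
$$\Sigma_a=\sigma^2I+\sum_{b>a}C_b,\qquad\|v\|_{(a)}^2=v^T\Sigma_a^{-1}v,\qquad\gamma_a=\operatorname{tr}(\Sigma_a^{-1}C_a).$$
Each $X_a$ lies within distance $m^{5/2}$ of its conditional mean. Thus $C_a\preceq\sigma^2I\preceq\Sigma_a$ and $\gamma_a\le m^{-3}$. Since $y\le2\ln(1+y)$ on $[0,1]$,
$$\sum_{a\le T}\gamma_a\le2\sum_{a\le T}\ln\frac{\det\Sigma_{a-1}}{\det\Sigma_a}\le2m\ln(1+T)=:\Gamma.\tag{1}$$

**CLAIM 10.** *Given $\Pi$, the vector $Y_a=\sigma g-\sum_{b>a}X_b$ is within total variation distance $m^{-3/2}\Gamma$ of a Gaussian with covariance $\Sigma_a$.*

PROOF. Replace $X_T,X_{T-1},\dots,X_{a+1}$, in this order, by Gaussians with the same means and covariances. When $X_b$ is replaced, the rest of the sum contains an independent Gaussian of covariance $\Sigma_b$. Let $\varphi$ be its density.

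The second-order Taylor expansion of $\varphi(\cdot-v)$ in $v$ has $L^1$ error at most
$$\tfrac16\|\partial_v^3\varphi\|_1\le\tfrac{\sqrt6}6\|v\|_{(b)}^3 ,$$
because the third Hermite polynomial has second moment $6$. Take $v$ to be the centered block, and then its Gaussian replacement. The terms of order at most two have the same expectation in both cases.

For the block, $\mathbf E\|v\|_{(b)}^3\le m^{-3/2}\gamma_b$. For the Gaussian,
$$\mathbf E\|v\|_{(b)}^3\le(3\gamma_b^2)^{3/4}\le3m^{-3/2}\gamma_b .$$
Total variation is half the $L^1$ distance, so the replacement costs at most $m^{-3/2}\gamma_b$. Sum over $b$ using (1). □

PROOF OF LEMMA 8. Fix $a$ and $X_1,\dots,X_a$, and let $P$ be the projection onto $V_a$. The final state is a function of $\Pi$ and $x+Y_a$. The distribution of $\Pi$ does not depend on $x$. Given $\Pi$, the earlier blocks are independent of $Y_a$. So by Claim 10, replacing $x$ by $x'=x-v$ changes the conditional distribution of the final state by at most
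$$2m^{-3/2}\Gamma+\|v\|_{(a)} .$$

Write $v=Pv+w$. Then $\|Pv\|_{(a)}\le\|Pv\|_2/\sigma$. If $\|v\|_2\le2\mu$, then
$$ww^T\preceq4\mu^2(I-P)\preceq4\mu^2C_a,$$
and hence $\|w\|_{(a)}\le2\mu\sqrt{\gamma_a}$.

If $\dim V_a\le s$, set $P_r=P$ and
$$\delta_r=2m^{-3/2}\Gamma+2\mu\,\mathbf E[\sqrt{\gamma_a}\mid X_1,\dots,X_a].$$
Otherwise set $P_r=0$ and $\delta_r=1$. In both cases the inequality in part 2 holds.

Now average over the seed $r$, a uniform $a\in[T]$, and $X_1,\dots,X_a$. By Claim 9, (1) and concavity of the square root,
$$\mathbf E\delta_r\le1/m+2m^{-3/2}\Gamma+2\mu\sqrt{\Gamma/T}=o(1).$$
Thus a single choice of $a$ and $X_1,\dots,X_a$ gives $\mathbf E_r\delta_r=o(1)$. This choice defines $\mathcal S(x)$. □

### 3.4 Sites with Independent Seeds

**THEOREM 11.** *In the $t$-site model, $S=\Omega(m^{1-2/(tk)})$.*

PROOF. Apply Lemma 8 to each site $j$. This gives streams $\mathcal S_j(x)$, together with a projection $P_j$ and an error $\delta_j$ that depend only on that site's seed.

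Put $\tau=2tC_0(S+\log m)/m$. Apply Lemma 1, with threshold $\tau/t$ and $\mathcal U$ the whole unit sphere, to the projection of a uniformly random site. We obtain one matrix $B$, with at most $m/2$ factors, such that the corresponding matrices $K_1,\dots,K_t$ are independent and satisfy $\mathbf EK_j\preceq\tau I$.

The matrix $B$ is the identity on a subspace of dimension at least $m/2$. The projection onto this subspace has a diagonal entry of at least $1/2$. Its corresponding column $v$ satisfies
$$Bv=v,\qquad\|v\|_2\le1,\qquad\|v\|_k\ge1/2 .$$

Let $g_0,\dots,g_{t-1}$ be independent standard Gaussian vectors, and let $\eta=c_1m^{-1/k}$ for a small constant $c_1$. For $\theta\in\{0,v\}$, set
$$y_0=\theta+\eta g_0,\qquad y_j=mg_j\quad(0<j<t),\qquad y_t=0 .$$
Site $j$ receives $\mathcal S_j(x_j)$, where $x_j=\mu B(y_{j-1}-y_j)$. Given the $x_j$, the streams are independent. With probability $1-o(1)$, all $\|x_j\|_\infty\le m^{10}$.

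The $x_j$ sum to $\mu(\theta+\eta Bg_0)$. Since $\mathbf E\|Bg_0\|_k^k=O(m)$, we have $\|\eta Bg_0\|_k\le1/10$ with probability $0.99$. On this event, and up to $o(\mu)$, the norm $\|f\|_k$ is at most $\mu/10$ if $\theta=0$, and at least $2\mu/5$ if $\theta=v$. So a correct referee distinguishes the two cases with advantage at least $0.3$.

Fix the seeds, and define $u_0=v$ and $u_j=K_ju_{j-1}$. In the case $\theta=v$, replace each $y_j$ by $y_j'=y_j-u_j+u_t$. This changes $x_j$ by $\mu B(I-K_j)u_{j-1}$. That vector has length at most $\mu$, and its image under $P_j$ has length at most $\mu\sqrt\lambda$. So the joint distribution of the final states changes by at most $\sum_j(1/m+\delta_j)$.

We have $y_0'=u_t+\eta g_0$ and $y_t'=0$, and every other $y_j$ has moved by at most $2$. Hence $(y_j')$ is within total variation distance $\|u_t\|_2/\eta+2t/m$ of the distribution of $(y_j)$ for $\theta=0$.

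Finally, average over the seeds. Since $K_j$ is independent of $u_{j-1}$ and $K_j^2\preceq K_j$, we have $\mathbf E\|u_j\|_2^2\le\tau\,\mathbf E\|u_{j-1}\|_2^2$. The referee's advantage is therefore at most $\tau^{t/2}/\eta+o(1)$. This forces $\tau=\Omega(m^{-2/(tk)})$, and the theorem follows. □

## 4. THE ALGORITHMS

### 4.1 An Idealized Algorithm

All our algorithms are built on one subroutine, which we first treat as an oracle. Put $\alpha=\beta^4$.

**DEFINITION 12.** *A* point estimator *reads a stream with frequency vector $x\in\mathbb Z^{m'}$. With probability $1-O(\beta)$, it outputs $\hat x$ such that $\|\hat x-x\|_\infty\le\alpha\|x\|_k$.*

Let $c$ be a power of two with $2\le c\le m$. The *levels* are $N=1,2,4,\dots,c$. At level $N$ we use the classes of Lemma 2 on $[m]$. Each has size at most $m_N=\min\{m,\lfloor Lm/N\rfloor\}$, and $m_N\ge m/N$.

For a guess $G$ of $F_k$, put $\theta_N=\beta^3G/N$ for $1\le N<c$, with $\theta_{1/2}=\infty$ and $\theta_c=0$. Define
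$$\phi_N(y)=\min(y,\theta_{N/2})-\min(y,\theta_N).$$
Then $\sum_N\phi_N(y)=y$.

**Moment**$(c)$:

1. At each level $N$, choose a uniformly random class $U_N$.
2. For $N<c$, run a point estimator on the restriction of $f$ to $U_N$, obtaining $\hat f^N$. For $N=c$, store the restriction exactly.
3. For each power of two $G$ with $1\le G\le2(tn)^k$, where $t=1$ for a single stream, compute
$$E(G)=\sum_NN\sum_{i\in U_N}\phi_N(|\hat f_i^N|^k).$$
4. Output $E(G)$ for the largest $G$ with $E(G)\ge G/4$. If there is none, output $0$.

**LEMMA 13.** *Moment outputs $(1\pm\epsilon)F_k$ with probability $1-o(1)$. The levels need not be independent.*

PROOF. Each item lies in $U_N$ with probability $1/N$. By Markov's inequality and a union bound, with probability $1-O(\beta\log m)$ all point estimators succeed and
$$\sum_{i\in U_N}|f_i|^k\le F_k/(\beta N)$$
at every level. If $F_k=0$, the output is then $0$. Otherwise, consider a guess $G\ge F_k$.

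At a level $N<c$, the error of the point estimator is at most
$$\alpha\big(G/(\beta N)\big)^{1/k}\le\beta^2\theta_N^{1/k}.$$
The function $\phi_N$ is 1-Lipschitz and vanishes on $[0,\theta_N]$. So replacing $\hat f_i^N$ by $f_i$ matters only when $|f_i|\ge\theta_N^{1/k}/2$, and then it changes the term by $O(\beta^2)|f_i|^k$. The total change in $E(G)$ is $O(\beta G)$ per level.

With exact frequencies, level $1$ has no sampling error. At a level $N\ge2$, Lemma 2 bounds the expected absolute sampling error by
$$\beta F_k+16N\theta_{N/2}/\beta^2\le33\beta G .$$
There are $O(\log^2m)$ pairs $(G,N)$. By Markov's inequality, with probability $1-o(1)$ we have $|E(G)-F_k|\le\epsilon G/8$ for all guesses $G\ge F_k$.

Step 4 then rejects every $G>8F_k$, and the guess in $[F_k,2F_k)$ passes its test. So the chosen guess lies in $[F_k,8F_k]$, and the error is at most $\epsilon F_k$. □

Suppose the point estimator at level $N$ has $R_N$ seeds, with $R_c=1$. That level needs a random element of $[DNR_N]$. We obtain these elements for all levels by reducing one seed $r\in[R]$ modulo $DNR_N$. If $R\ge DNR_N$, each probability and expectation used above at most doubles. Hence
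$$R\ge\max_NDNR_N\ \text{ seeds suffice.}\tag{2}$$

### 4.2 A 2-pass Algorithm

**LEMMA 14.** *Let $m'\le m$ and $1\le w\le(m')^{2/k}$. There is a 2-pass point estimator with $\tilde O(w)$ seeds and space $\tilde O(m'/w)$.*

PROOF. Put $b=\lceil32m'/(w\alpha^2)\rceil$. If $b>m'$, store $x$. Otherwise, take the $Db$ classes of Lemma 2 with $N=b$. Each has size at most $Lw$.

Let $p=\beta\alpha^k$. The sketch of [1] estimates $F_2$ within a factor of $2$, with failure probability $p/2$ and space $\tilde O(1)$. Its output depends only on its coins and the frequency vector. There are at most $(2n+1)^{Lw}$ such vectors on a class. By Hoeffding's inequality and a union bound, some list of $\tilde O(w)$ coin sequences has failure probability at most $p$ on every vector [22].

In the first pass, run this sketch on every class, using the same seed. *Flag* the $\lfloor Db/4\rfloor$ classes with the largest estimates. Let $Y$ be the set of items that lie in at least $D/2$ flagged classes. In the second pass, compute $x$ exactly on $Y$. Output these values, and zero elsewhere.

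We have $|Y|<8b/\beta^2$. Otherwise, Lemma 2 would give
$$|Y|/2\le\frac1D\sum_{U\text{ flagged}}|Y\cap U|\le(1/4+\beta)|Y|,$$
which is false. This proves the space bound.

For correctness, assume $x\ne0$ and scale so that $\|x\|_k=1$. Then $\|x\|_2^2\le(m')^{1-2/k}\le m'/w$. So at most $Db/8$ classes have $F_2\ge\alpha^2/4$. With probability at least $1-8p$, at most $Db/8$ estimates are wrong. In that case, every class with estimate at least $\alpha^2/2$ is flagged.

At most $\alpha^{-k}$ items have $|x_i|>\alpha$. For each of them, with probability at least $1-2p$, at least half of its classes have correct estimates. Those classes are flagged. So with probability $1-O(\beta)$, all such items lie in $Y$. □

**THEOREM 15.** *For any constant number of passes greater than one, the optimal space with $R$ seeds is $\tilde\Theta(m^{1-2/k}+m/R)$.*

PROOF. Let $c\le m^{2/k}$, and use Lemma 14 at level $N$ with $w=c/N$. This is allowed because $c/N\le(m/N)^{2/k}$. Every level takes space $\tilde O(m/c)$, and $\tilde O(c)$ seeds suffice by (2). Choose the largest $c$ that $R$ permits. If no $c\ge2$ is permitted, store $f$.

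The lower bound $\tilde\Omega(m^{1-2/k})$ is from [5, 9]. For the other term, take $f=x-y$ with $x,y\in\{0,1\}^m$. Running all seeds and taking a majority decides whether $x=y$ with $O(RS)$ bits of deterministic communication. Hence $RS=\Omega(m)$. □

### 4.3 The 1-pass Algorithm

Without a second pass, most seeds must be free of decoys. We use the bucket sums of [12], with a median as the estimate. The noise in a bucket is bounded through Hölder's inequality, as in [16].

**LEMMA 16.** *Let $m'\le m$ and $1\le w\le(m')^{1/k}$. There is a 1-pass point estimator with $\tilde O(w^{k-1})$ seeds and space $\tilde O(m'/w)$.*

PROOF. Put
$$\kappa=\alpha/(4L),\qquad j=\lceil\kappa^{-k}(Lw)^{k-1}\rceil,\qquad R'=\lceil j/\beta\rceil .$$
Let $d$ be the least odd integer greater than $2L\kappa^{-k}$. Let $b=j+\lceil m'/w\rceil+2d$, which is $\tilde O(m'/w)$.

Each of the $R'$ seeds has $d$ hash tables with $b$ buckets each. A bucket stores the sum of its coordinates. The estimate $\hat x_i$ is the median of the $d$ buckets containing $i$.

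We choose all the hash functions at random, once and for all. With probability $1-o(1)$, they have these properties:

- (a) Every bucket has at most $Lw$ items.
- (b) For every seed, any two items collide in at most $L$ tables.
- (c) Any $j$ buckets from distinct seeds have at most $L(j+|Y|)$ incidences with any set $Y$ of items.

Indeed, (a) fails for a given bucket with probability at most $2^{-L}$. Property (b) fails for a given seed and pair with probability at most $(d/b)^L\le2^{-L}$. In (c), the incidences are independent and have total mean $j|Y|/b\le|Y|$, so the failure probability is at most $2^{-L(j+|Y|)}$. Union bounds apply because $2^L\ge m^6$ and $R'db=\tilde O(m^2)$.

Assume $x\ne0$ and scale so that $\|x\|_k=1$. Call an item *light* if $|x_i|\le\kappa$. Call a seed *bad* if one of its buckets has $\sum|x_i|>\alpha$, summed over light items. We claim that fewer than $j$ seeds are bad.

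Otherwise, choose one such bucket from each of $j$ bad seeds. Let $\ell_i$ count the chosen buckets containing $i$, and let $Y=\{i:\ell_i>2L\}$. Property (c) gives
$$\sum_{i\in Y}\ell_i\le Lj+\tfrac12\sum_{i\in Y}\ell_i,$$
so $\sum_{i\in Y}\ell_i\le2Lj$. By (a), at most $jLw$ items have $\ell_i>0$. Hölder's inequality now gives
$$\alpha j<\sum_{i\text{ light}}\ell_i|x_i|\le2Lj\kappa+2L(jLw)^{1-1/k}.$$
This rearranges to $j<\kappa^{-k}(Lw)^{k-1}$, a contradiction.

So a random seed is bad with probability at most $\beta$. Fix a seed that is not bad. At most $\kappa^{-k}$ items are not light. By (b), an item $i$ shares a bucket with such an item, other than itself, in fewer than $d/2$ tables. In every other table, its bucket is within $\alpha$ of $x_i$. Hence so is the median. □

**THEOREM 17.** *There is a correct 1-pass algorithm with $R$ seeds and space*
$$\tilde O\left(m^{1-2/k}+\min\{m/R^{1/(k-1)},\ m^{2-2/k}/R\}\right).$$

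PROOF. Suppose first that $R\le m^{1-1/k}$, so that the minimum is attained by its first term. For $c\le m^{1/k}$, use Lemma 16 at level $N$ with $w=c/N$. The space is $\tilde O(m/c)$. By (2), the number of seeds needed is
$$\max_N\tilde O\big(N(c/N)^{k-1}\big)=\tilde O(c^{k-1}).$$
Again choose the largest permitted $c$, or store $f$ if there is none.

For larger $R$, take a linear sketch with failure probability $\delta$ and space $\tilde O(m^{1-2/k})\log(1/\delta)$. One is given by [17], or by medians of the case $t=1$ of Theorem 18. Its output depends only on its coins and $f$.

Sample $R$ coin sequences. For a fixed $f$, more than $R/3$ of them fail with probability at most $2^R\delta^{R/3}$. There are at most $(2n+1)^m$ vectors $f$. So $\log(1/\delta)=O(1+(m/R)\log m)$ suffices for some list to work on all of them. □

**Remark.** On insertion-only streams, the Misra–Gries algorithm [21] with $\lceil(m')^{1-1/k}/\alpha\rceil$ counters is a deterministic point estimator, since $\|x\|_1\le(m')^{1-1/k}\|x\|_k$. Moment then uses space $\tilde O(m^{1-1/k}+m/R)$ in one pass. For $R=m^{1/k}$, this is polynomially below the bound of Theorem 4. So with a short seed, deletions strictly increase the exponent.

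### 4.4 Removing the Shared Seed

Independent sites can sample from a common list of measurements and use those that all of them picked. This is the birthday argument used for equality [2]. For point estimation we use random Fourier samples, as in [15].

**THEOREM 18.** *In the $t$-site model, space $\tilde O(m^{1-2/(tk)})$ suffices.*

PROOF. We simulate Moment with $c$ the largest power of two not exceeding $m$.

At level $N$, each site selects each of the $DN$ classes independently with probability $\min\{1,(L/(DN))^{1/t}\}$. With probability at least $1-e^{-L}$, some class is selected by all sites. The referee takes $U_N$ uniformly among these classes. By symmetry, $U_N$ is a uniform class. A site selects $\tilde O(N^{1-1/t})$ classes in expectation. At level $c$ it stores them exactly, in expected space $\tilde O(m^{1-1/t})$.

For $N<c$, pad each class to size $m'$, the least power of two that is at least $m_N$. Let $H$ be the $m'\times m'$ Hadamard matrix with entries $\pm1$. For each selected class, a site keeps each Hadamard coefficient of its own vector independently with probability
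$$q=\min\{1,\ (4\alpha^{-2}(m')^{-2/k})^{1/t}\}.$$
Let $x$ be the restriction of $f$ to $U_N$. By linearity, the referee learns $(Hx)_a$ for the set $A$ of indices kept by all sites. It forms
$$\hat x_i=\frac1{q^tm'}\sum_{a\in A}H_{ai}(Hx)_a .$$
This estimate is unbiased. It is exact if $q=1$, and otherwise its variance is at most
$$\|x\|_2^2/(q^tm')\le\alpha^2\|x\|_k^2/4 .$$
The coordinatewise median of $O(\log m)$ independent repetitions is therefore a point estimator, and Lemma 13 applies.

The expected space of a site at level $N$ is
$$\tilde O\big(N^{1-1/t}(m/N)^{1-2/(tk)}\big)=\tilde O(m^{1-2/(tk)}),$$
since $k>2$. A site gives up if its coins call for more than $\log m$ times its expected space. This happens with probability $o(1)$. □
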